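\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{The Price of Worst-case Strategy-proofness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ikeda (2026) introduces \emph{worst-case strategy-proofness (WCSP)} and tests scoring rules against it. We study arbitrary voting rules with $n$ agents and $m\ge3$ alternatives. Our main result uses no other axiom: if $n\ge10m$, every WCSP rule elects, at some profile, an alternative that is the unique Borda loser and loses by majority to all but at most one of its rivals. We then measure the loss. On a scale on which the Borda rule guarantees its winner a score of $1/2$, no WCSP rule guarantees more than $\frac{m+2}{4m}+O(m/n)$, while an anonymous and efficient WCSP rule guarantees $\frac{m+2}{8m}$ for all $n\ge3$. Anonymous WCSP rules that are neutral up to ties guarantee at most $1/m$ as $n\to\infty$, which is the level of the anti-plurality rule. Finally, for every $n$, a WCSP rule that always elects some agent's top alternative is dictatorial.
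\end{abstract}

\noindent\textbf{Keywords}: Worst-case strategy-proofness, Impartial selection, Borda loser, Voting.\\
\textbf{JEL codes}: D71, D72.

\section{Introduction}
The Gibbard--Satterthwaite theorem (Gibbard, 1973; Satterthwaite, 1975) states the price of \emph{strategy-proofness}: society must accept either a dictator or a choice between at most two alternatives. Its force comes from the fact that it covers every voting rule, including those that nobody has yet proposed. A relaxation of strategy-proofness calls for a statement of the same scope. For \emph{non-obvious manipulability (NOM)} of Troyan and Morrill (2020), the price in voting is low, since the Borda rule and most other familiar rules satisfy it (Aziz and Lam, 2021).

Ikeda (2026) proposes a more demanding relaxation, \emph{worst-case strategy-proofness (WCSP)}. It forbids profitable misreports whenever truthful reporting gives an agent the worst outcome that it can ever give her. Ikeda shows that with $n\ge2m-1$ agents and $m\ge3$ alternatives, the anti-plurality rule is the only scoring rule with fixed-order tie-breaking that satisfies WCSP. That rule, however, can elect an alternative that everybody ranks last or next to last. Whether WCSP is a useful design goal therefore depends on what lies outside the class of scoring rules. Can a rule protect agents in their worst cases and still elect good alternatives?

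We answer this question for arbitrary rules. Our main result is that in a large electorate, WCSP forces society to elect its own worst alternative at some profile. If $n\ge10m$, every WCSP rule sometimes elects the unique Borda loser, and at the same profile all other alternatives but at most one beat the winner by majority (Theorem~\ref{thm:main}). If $m!$ divides $n$, the winner can be made the unique loser under every scoring rule other than anti-plurality simultaneously. We assume neither anonymity, neutrality, nor ontoness.

The loss is nevertheless limited. Normalize Borda scores to $[0,1]$, and call the lowest score that a rule's winner ever has the rule's \emph{guarantee}. In large electorates, the best guarantee is $1/2$ under NOM and at most $1/(2m-2)$ under strategy-proofness. We determine it under WCSP within a factor of two: as $n\to\infty$, it lies between $\frac{m+2}{8m}$ and $\frac{m+2}{4m}$ (Theorems~\ref{thm:main} and~\ref{thm:halving}). In particular, it does not vanish as $m$ grows. The upper bound is exact if we only forbid an agent to escape her last alternative by reordering the other alternatives (Theorem~\ref{thm:exact}).

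Our lower bound comes from an anonymous and efficient rule that treats alternatives asymmetrically. This asymmetry cannot be avoided. Among all anonymous WCSP rules that are neutral up to ties, the anti-plurality rule has the best guarantee as $n\to\infty$, namely $1/m$ (Theorem~\ref{thm:sym}). Finally, if the winner must be the top alternative of at least one agent, then WCSP implies dictatorship for every $n$ (Theorem~\ref{thm:dict}).

Section 2 contains the definitions, Section 3 the results, and Section 4 a summary and open questions. Three proofs are deferred to the Appendix.

\subsection{Related work}
The closest study is Ikeda (2026), whose results concern scoring rules and tops-only rules. Theorem~\ref{thm:dict} contains that paper's impossibility for plurality rules. When $m!$ divides $n$, Theorem~\ref{thm:main} yields its impossibility for scoring rules other than anti-plurality, with arbitrary tie-breaking. Our results do not cover all of its findings for small electorates.

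Arribillaga and Bonifacio (2024) study NOM for tops-only rules. Arribillaga et al.\ (2026) extend NOM to coalitions and obtain impossibilities for tops-only rules and for rules satisfying the majority criterion. Measuring the price of an incentive axiom by the winner's score follows Procaccia (2010), who does so for randomized strategy-proof rules.

Our method connects WCSP with \emph{impartial selection}, in which candidates vote on each other and nobody may influence whether she herself wins (Alon et al., 2011; Holzman and Moulin, 2013). Under WCSP, the agents who rank $x$ last play the role of candidate $x$. We borrow three ideas from that literature. Lemma~\ref{lem:parity} is in essence the impossibility theorem of Cembrano et al.\ (2024), whose proof also counts ordered partitions. Letting one part of the candidates judge another is the idea of the partition mechanisms of Alon et al.\ (2011) and Holzman and Moulin (2013). Counting a candidate's votes only once she is out of contention appears in Fischer and Klimm (2015). WCSP is more demanding than impartiality, because an agent can also change which alternative she ranks last. Theorem~\ref{thm:halving} has to guard against such moves, and Theorems~\ref{thm:sym} and~\ref{thm:dict} exploit them.

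\section{Preliminaries}

\subsection{Model}
We follow the notation of Ikeda (2026). There are agents $N=\{1,\ldots,n\}$ and alternatives $X=\{x_1,\ldots,x_m\}$, where $n\ge2$ and $m\ge3$ throughout. The set of strict linear orders on $X$ is $\mathcal P$. For $P_i\in\mathcal P$, we write $R_i$ for the weak preference, $t_1(P_i)$ for the top alternative, and $t_m(P_i)$ for the last one. A \emph{voting rule} is a map $f:\mathcal P^n\to X$. The rules that we construct break ties between alternatives by the order $x_1\succ\cdots\succ x_m$.

A rule is \emph{anonymous} if permuting the agents never changes the outcome. It is \emph{efficient} if it never elects an alternative to which all agents prefer one and the same other alternative. It is \emph{dictatorial} if it always elects the top of one fixed agent. We say that $x$ \emph{beats} $y$ if more than half of the agents prefer $x$ to $y$. A \emph{Condorcet winner} beats every other alternative, and a rule is \emph{Condorcet consistent} if it elects the Condorcet winner whenever there is one.

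For $Y\subseteq X$, let $\ell(P,Y)$ be the number of agents whose last alternative is in $Y$. The \emph{anti-plurality rule with $\succ$} minimizes $\ell(P,\{x\})$. Given a \emph{score vector} $s(1)\ge\cdots\ge s(m)$ with $s(1)>s(m)$, let $S(P,x)$ be the total score of $x$ when rank $k$ earns $s(k)$. The score vectors other than those of anti-plurality are the ones with $s(1)>s(m-1)$.

Let $b(P_i,x)$ be the number of alternatives that $P_i$ ranks below $x$. The \emph{Borda score} of $x$ and its normalization are
\[
B(P,x)=\sum_{i\in N}b(P_i,x)\quad\text{and}\quad \beta(P,x)=\frac{B(P,x)}{n(m-1)}.
\]
We call $w$ the \emph{unique Borda loser} if $B(P,w)<B(P,x)$ for each $x\ne w$.

\begin{dfn}
The \textbf{guarantee} of a voting rule $f$ is $g(f)=\min_{P\in\mathcal P^n}\beta(P,f(P))$.
\end{dfn}

The mean of $\beta(P,\cdot)$ over $X$ is $1/2$. Hence the Borda rule guarantees at least $1/2$, and a profile made of pairs of opposite preferences shows that no rule guarantees more than $1/2+1/n$. Strategy-proof rules do much worse.

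\begin{prop}\label{prop:sp}
If $f$ is strategy-proof, then $g(f)\le\frac1{2(m-1)}+\frac1n$.
\end{prop}

\begin{proof}
If the range of $f$ has at least three elements, then by the Gibbard--Satterthwaite theorem some agent always obtains her best element of the range. When all other agents rank it last, its score is at most $1/n$. If the range lies in $\{x,y\}$, let all agents put $x$ and $y$ in the last two positions, splitting as evenly as possible between the two orders. Then both have Borda score at most $\lceil n/2\rceil$.
\end{proof}

\subsection{Worst-case strategy-proofness and impartiality}

\begin{dfn}[Ikeda, 2026]
Call $\tilde P_{-i}$ a \textbf{worst-case scenario} for $P_i$ if $f(P_i,P_{-i})\mathrel{R_i}f(P_i,\tilde P_{-i})$ for each $P_{-i}$. A voting rule $f$ is \textbf{worst-case strategy-proof (WCSP)} if
\[
f(P_i,\tilde P_{-i})\mathrel{R_i}f(P'_i,\tilde P_{-i})
\]
whenever $i\in N$, $P_i,P'_i\in\mathcal P$, and $\tilde P_{-i}$ is a worst-case scenario for $P_i$.
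\end{dfn}

We work with two consequences of this axiom.

\begin{dfn}
A voting rule $f$ is \textbf{locked} if $f(P)=t_m(P_i)$ implies $f(P'_i,P_{-i})=f(P)$ for each $P'_i$. It is \textbf{impartial} if this implication holds for each $P'_i$ with $t_m(P'_i)=t_m(P_i)$.
\end{dfn}

Both properties extend to groups by changing one report at a time. For example, under a locked rule the winner is unchanged when all agents who rank it last change their reports arbitrarily. We use this fact without further mention.

\begin{lem}\label{lem:lock}
Every WCSP rule is locked, and hence impartial. Conversely, a locked rule $f$ is WCSP if for each $i$ and each $P_i$ there exists $P_{-i}$ with $f(P)=t_m(P_i)$.
\end{lem}

\begin{proof}
If $f(P)=t_m(P_i)$, then $P_{-i}$ is a worst-case scenario for $P_i$, and any change of the outcome benefits $i$. This gives the first claim. Under the hypothesis of the second claim, every worst-case scenario for $P_i$ yields $t_m(P_i)$, and then $i$ cannot change the outcome.
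\end{proof}

\section{Main results}

\subsection{Arbitrary rules}
We begin with the general impossibility.

\begin{thm}\label{thm:main}
Suppose that $n\ge10m$ or that $m!$ divides $n$. Let $f$ be WCSP or, more generally, impartial. Then there exists $P\in\mathcal P^n$ at which $w=f(P)$ has the following properties:
\begin{enumerate}
\item Every other alternative, with at most one exception, beats $w$.
\item $w$ is the unique Borda loser.
\item $\beta(P,w)\le\frac{m+2}{4m}+\frac{m+4}{2n}$.
\end{enumerate}
If $m!$ divides $n$, then $P$ can be chosen so that, in addition, $w$ beats no alternative, $\beta(P,w)\le\frac{m+2}{4m}$, and $S(P,w)<S(P,x)$ for each $x\ne w$ and each score vector with $s(1)>s(m-1)$.
\end{thm}

The proof rests on a lemma about the following family of profiles. Fix disjoint groups of agents $(N_v)_{v\in X}$, and fix the preferences of any agents outside these groups. For each $v\in X$ and each $Y\subseteq X\setminus\{v\}$, fix a list $Q(v,Y)$ of preferences for the members of $N_v$, all of which rank $v$ last. An \emph{ordered partition} of $X$ is a sequence $\pi=(A_1,\ldots,A_k)$ of disjoint nonempty blocks with union $X$. Let $Y_\pi(v)$ be the union of the blocks that come strictly after the block of $v$. Let $P^\pi$ be the profile at which each group $N_v$ reports $Q(v,Y_\pi(v))$.

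\begin{lem}[cf.\ Cembrano et al., 2024]\label{lem:parity}
If $f$ is impartial, then there exists an ordered partition $\pi$ whose last block is $\{f(P^\pi)\}$.
\end{lem}

\begin{proof}
Assume that there is none. Take any $\pi=(A_1,\ldots,A_k)$, let $w=f(P^\pi)$, and let $A_j$ contain $w$. If $|A_j|\ge2$, obtain $\pi'$ by replacing $A_j$ with the two blocks $\{w\}$ and $A_j\setminus\{w\}$, in this order. If $A_j=\{w\}$, then $j<k$, and we obtain $\pi'$ by merging $A_j$ with $A_{j+1}$.

In both cases $Y_{\pi'}(v)=Y_\pi(v)$ for each $v\ne w$. Thus only members of $N_w$ change their reports, and they keep $w$ last. By impartiality, $f(P^{\pi'})=w$. Hence the same operation takes $\pi'$ back to $\pi$. Since $\pi'\ne\pi$, the number of ordered partitions is even. But this number is odd, because reversing the order of the blocks pairs off all ordered partitions except $(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
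We call the case in which $m!$ divides $n$ the \emph{divisible case}.

\medskip\noindent\textbf{Step 1. Choosing the reports:}\\
Let $h=2\lfloor n/(2m)\rfloor$. Form groups $N_v$, each of size $h$ or $h+2$, so that at most one agent is left over. In the divisible case, all groups have size $h=n/m$ and nobody is left over. Otherwise $h\ge10$.

In $Q(v,Y)$, every member of $N_v$ ranks the \emph{upper part} $X\setminus(Y\cup\{v\})$ first, then the \emph{lower part} $Y$, and then $v$. We make the list \emph{balanced}: any two alternatives in the same part are ranked each way by exactly half of $N_v$. In the divisible case, we do so by using each of the $|Y|!\,(m-1-|Y|)!$ admissible preferences equally often, which is possible because $(m-1)!$ divides $h$. Otherwise we split $N_v$ into pairs whose two members order each part in opposite ways.

Take $\pi$ from Lemma~\ref{lem:parity}. Let $P=P^\pi$, $w=f(P)$, and $r_v=|Y_\pi(v)|$.

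\medskip\noindent\textbf{Step 2. Comparing $w$ with a rival:}\\
Since the last block is $\{w\}$, every group other than $N_w$ has $w$ in its lower part. Take any $u\ne w$. Let $c(u)$ be the number of $v\notin\{u,w\}$ whose block equals or comes after the block of $u$. Then $1\le r_u\le c(u)+1$. Also, $c(u)=0$ holds for at most one $u$, because of any two alternatives, one has a block that equals or comes after the block of the other. The groups are of four kinds.
\begin{itemize}
\item[(i)] $N_w$ ranks $w$ last, and its upper part is $X\setminus\{w\}$.
\item[(ii)] $N_u$ ranks $u$ last, and has $w$ in a lower part of size $r_u$.
\item[(iii)] Exactly $c(u)$ further groups have $u$ in the upper part and $w$ in the lower part.
\item[(iv)] The remaining groups have both $u$ and $w$ in the lower part.
\end{itemize}

\noindent\textbf{Step 3. Majority comparisons:}\\
Groups of kind (iv) split evenly between $u$ and $w$. In the divisible case, the margin of $u$ over $w$ is therefore $c(u)h\ge0$. Otherwise it is at least $h-(h+2)+c(u)h-1=c(u)h-3$. In both cases $u$ beats $w$ if $c(u)\ge1$. This proves the claims about majorities.

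\medskip\noindent\textbf{Step 4. The Borda score of $w$:}\\
By balancedness, the members of $N_v$ give on average $(r_v+1)/2$ Borda points to each alternative in the lower part, and $(m+r_v)/2$ to each alternative in the upper part. Each pair of alternatives contributes at most one to $\sum_v r_v$. Hence
\[
\sum_{v\ne w}\frac{r_v+1}{2}\le\frac12\left(\frac{m(m-1)}2+m-1\right)=\frac{(m-1)(m+2)}4.
\]
In the divisible case, this gives $\beta(P,w)\le\frac{m+2}{4m}$. Otherwise, since $h\le n/m$,
\[
\beta(P,w)\le\frac{(h+2)(m+2)}{4n}+\frac1n\le\frac{m+2}{4m}+\frac{m+4}{2n}.
\]

\noindent\textbf{Step 5. Showing that $w$ is the unique loser:}\\
Suppose first that we are not in the divisible case. A group of kind (iii) gives $u$ on average $(m-1)/2$ more points than $w$, and a group of kind (iv) gives them the same total. Thus
\[
B(P,u)-B(P,w)\ge\frac{hm}2-\frac{(h+2)(c(u)+2)}2+\frac{c(u)h(m-1)}2-(m-1).
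\]
The right-hand side is nondecreasing in $c(u)$, because $h(m-1)\ge h+2$. At $c(u)=0$ it equals $h(m-2)/2-m-1\ge4m-11>0$.

In the divisible case, take any score vector with $s(1)>s(m-1)$. For $1\le r\le m-1$, let $\sigma_r$ be the mean of $s(m-r),\ldots,s(m-1)$. The numbers $s(1),\ldots,s(m-1)$ are nonincreasing and not all equal. Hence, for $r<m-1$, the mean of $s(1),\ldots,s(m-r-1)$ exceeds $\sigma_r$, and so does $\sigma_{m-1}$. It follows that each group of kind (iii) gives $u$ a strictly higher total than $w$. Each group of kind (iv) gives them equal totals. Groups (i) and (ii) together give $u$ an advantage of $h(\sigma_{m-1}-\sigma_{r_u})\ge0$. If there is no group of kind (iii), then $r_u=1<m-1$ and this advantage is positive. Therefore $S(P,u)>S(P,w)$. The Borda scores are a special case.
\end{proof}

The exception in property 1 cannot be removed. Majority voting between $x_1$ and $x_2$ is strategy-proof, and its winner is never beaten by the other of the two. The next proposition shows that the required number of agents has the right order of magnitude. It also shows that Condorcet consistency is lost at the same order.

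\begin{prop}\label{prop:cond}
If $3\le n\le m-2$, there exists a Condorcet consistent WCSP rule that never elects a unique Borda loser. If $n\ge10m$, no Condorcet consistent rule is WCSP.
\end{prop}

\begin{proof}
See Appendix~\ref{app:cond}.
\end{proof}

\subsection{Rules with a constant guarantee}
Theorem~\ref{thm:main} bounds the guarantee of a WCSP rule by about $\frac{m+2}{4m}$. We now attain half of this amount.

\begin{thm}\label{thm:halving}
For all $n\ge3$, there exists an anonymous and efficient WCSP rule $f$ with
\[
g(f)\ge\frac{m+2}{8m}.
\]
\end{thm}

Fix a partition of $X$ into two \emph{halves} $X_1$ and $X_2$, of sizes $p=\lfloor m/2\rfloor$ and $q=\lceil m/2\rceil$.

\begin{dfn}
The \textbf{halving rule} $f_0$ has two stages.
\begin{enumerate}
\item The \emph{weight} of a half $Y$ is $(|Y|+1)\,\ell(P,X\setminus Y)$. Retain the half with the larger weight, and retain $X_1$ in case of a tie. Let $Y$ be the retained half and let $k=|Y|$.
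\item An agent whose last alternative is outside $Y$ is a \emph{juror}. She gives each $x\in Y$ one point for each alternative of $Y$ that she ranks below $x$. Any other agent gives $0$ points to her last alternative and $k-1$ points to every other alternative of $Y$. The alternative of $Y$ with the most points wins.
\end{enumerate}
\end{dfn}

\begin{proof}[Proof of Theorem~\ref{thm:halving}]
Let $f(P)=f_0(P)$ if $f_0(P)$ is not Pareto dominated. Otherwise let $f(P)$ be the $\succ$-first undominated alternative that Pareto dominates $f_0(P)$. Then $f$ is anonymous and efficient, and $g(f)\ge g(f_0)$.

\medskip\noindent\textbf{Step 1. Showing that $f$ is locked:}\\
Suppose that $f_0(P)=w=t_m(P_i)$ and that $i$ changes her report. Since $w\in Y$, the weight of $Y$ does not fall and the weight of the other half does not rise. So $Y$ is still retained, and the points given by the other agents are unchanged. Before the change, $i$ gave $w$ the fewest possible points and gave each of its rivals the most possible. Hence $w$ still wins, and $f_0$ is locked.

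Now suppose that $f(P)=w=t_m(P_i)$. Then $w$ Pareto dominates nothing, so $f_0(P)=w$ and $w$ is undominated. At any $P'=(P'_i,P_{-i})$, we have $f_0(P')=w$. An alternative that dominates $w$ at $P'$ would also dominate it at $P$, because $P_i$ ranks $w$ last. Thus $f(P')=w$.

\medskip\noindent\textbf{Step 2. Showing that $f$ is WCSP:}\\
Take any $i$ and $P_i$. Let $w=t_m(P_i)$, let $Y$ be the half that contains $w$, and let $k=|Y|$. Let all other agents rank $w$ first and an alternative outside $Y$ last, and let two of them order $Y\setminus\{w\}$ in opposite ways. The weight of $Y$ is at least $2(k+1)$ and that of the other half is at most $k+2$, so $Y$ is retained. Agent $i$ and these two agents together give $2k-2$ points to $w$ and $2k-3$ points to each rival in $Y$. All remaining agents give $w$ the most points. So $f_0$ elects $w$, and so does $f$, since $w$ is undominated. By Lemma~\ref{lem:lock}, $f$ is WCSP.

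\medskip\noindent\textbf{Step 3. Bounding the guarantee:}\\
Take any $P$, and let $w=f_0(P)$. Let $J$ be the number of jurors, $G=n-J$, and $z=\ell(P,\{w\})$. Let $T$ be the number of points that $w$ receives from jurors. The total of $w$ is at least the mean total over $Y$, that is,
\[
T+(k-1)(G-z)\ge\frac{J(k-1)}2+\frac{G(k-1)^2}{k}.
\]
Each juror ranks $w$ above at least one alternative outside $Y$. Moreover, $G-z$ of the other agents do not rank $w$ last. Hence
\[
B(P,w)\ge T+J+G-z\ge\frac{J(k+1)}2+\frac Gk+(k-2)z\ge\frac{J(k+1)}2.
\]
The last inequality is clear if $k\ge2$, and it follows from $z=G$ if $k=1$.

Now $J(k+1)$ is the larger of the weights $W_1$ and $W_2$ of the two halves, and $\frac{W_1}{p+1}+\frac{W_2}{q+1}=n$. Therefore
\[
J(k+1)\ge\frac{n(p+1)(q+1)}{m+2}\ge\frac{n(m+1)(m+3)}{4(m+2)}.
\]
Since $m(m+1)(m+3)\ge(m-1)(m+2)^2$, we obtain $\beta(P,w)\ge\frac{m+2}{8m}$.
\end{proof}

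Theorem~\ref{thm:main} uses only impartiality. For that class of rules, its constant is exact.

\begin{thm}\label{thm:exact}
For all $n$, there exists an anonymous impartial rule $f$ with $g(f)\ge\frac{m+2}{4m}$. Hence, if $m!$ divides $n$, the best guarantee of an impartial rule is exactly $\frac{m+2}{4m}$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

We do not claim that this rule is WCSP. The theorem shows that any improvement of the constant in Theorem~\ref{thm:main} for WCSP rules must use more than impartiality.

\subsection{Symmetric rules}
The halving rule depends on an arbitrary split of the alternatives. We now ask what can be achieved without such a device. Exact neutrality is often incompatible with anonymity, so we allow for tie-breaking. For a permutation $\tau$ of $X$, let $\tau P$ be the profile obtained from $P$ by renaming each $x$ as $\tau(x)$.

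\begin{dfn}
Let $d\ge0$ be an integer. A voting rule $f$ is \textbf{$d$-neutral} if for each $P$ and each permutation $\tau$ of $X$, there exists a profile $P'$ that differs from $\tau P$ in at most $d$ reports and satisfies $f(P')=\tau(f(P))$.
\end{dfn}

This is what we mean by neutrality up to ties, with $d$ fixed as $n$ grows. Neutral rules are $0$-neutral. If a neutral set-valued rule allows any tied winner to be made the sole winner by changing at most $d$ reports, then every way of breaking its ties is $d$-neutral. For example, the anti-plurality rule with $\succ$ is $m$-neutral when $n\ge m-1$. If a tied winner has a last place, move that last place elsewhere. If it has none, move at most $m-2$ last places so that every rival has one.

The next theorem shows that two defects of the anti-plurality rule are shared by all such WCSP rules.

\begin{thm}\label{thm:sym}
Let $f$ be anonymous, $d$-neutral, and WCSP. Let $D=(d+2)\,m\cdot m!$, and suppose that $n\ge mD$. Then, for each $a\in X$:
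\begin{enumerate}
\item At some profile, $f$ elects $a$ although at least $n/m-D$ agents rank $a$ last and all other agents rank it next to last.
\item At some profile, $f$ does not elect $a$ although all but at most $n/m+D$ agents rank $a$ first.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:sym}.
\end{proof}

\begin{cor}\label{cor:sym}
Fix $m$ and $d\ge m$. As $n\to\infty$, the best guarantee of an anonymous, $d$-neutral, and WCSP rule converges to $1/m$. The anti-plurality rule with $\succ$ attains this limit.
\end{cor}

\begin{proof}
Part 1 of Theorem~\ref{thm:sym} gives $g(f)\le\frac1m+\frac{D}{n(m-1)}$. The anti-plurality rule with $\succ$ is WCSP for $n\ge2m-1$ (Ikeda, 2026, Theorem 1). At most $n/m$ agents rank its winner last, so its guarantee is at least $1/m$.
\end{proof}

For $m\ge7$, the guarantee in Theorem~\ref{thm:halving} is strictly higher than this limit, by a factor of at least $(m+2)/8$.

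\subsection{Rules that elect a top alternative}
Many rules in practical use elect only alternatives that receive at least one first-place vote. Examples are the plurality rule, plurality with runoff, and instant runoff, each with any tie-breaking. Such rules may depend on entire rankings, so Ikeda's result for tops-only rules does not apply to them.

\begin{thm}\label{thm:dict}
Suppose that $f(P)\in\{t_1(P_i)\mid i\in N\}$ for each $P\in\mathcal P^n$. Then $f$ is WCSP if and only if it is dictatorial.
\end{thm}

The proof follows the decisive-coalition method familiar from Arrow's theorem (e.g., Kirman and Sondermann, 1972).

\begin{proof}
$(\Longleftarrow)$ A dictatorial rule is strategy-proof, and hence WCSP.\\
$(\Longrightarrow)$ By Lemma~\ref{lem:lock}, $f$ is locked. A preference has \emph{type $(x,y)$} if it ranks $x$ first and $y$ last. A coalition $C\subseteq N$ \emph{forces} $x$ if it has reports under which $x$ is elected whatever the other agents report.

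\medskip\noindent\textbf{Step 1. Defining winning coalitions:}\\
Take $x\ne y$ and any profile at which the members of $C$ have type $(x,y)$ and all other agents have type $(y,x)$. The outcome is $x$ or $y$. If it is $x$, then $C$ forces $x$ with these reports, because $f$ is locked. If it is $y$, then $N\setminus C$ forces $y$. Disjoint coalitions cannot force different alternatives. Hence
\[
C\text{ forces }x\iff N\setminus C\text{ does not force }y.
\]
Given distinct $x$ and $x'$, apply this equivalence to both with a common $y\notin\{x,x'\}$. It follows that $C$ forces either all alternatives or none. Call $C$ \emph{winning} in the first case. Exactly one of $C$ and $N\setminus C$ is winning, and the empty coalition is not. The argument also shows that a winning coalition forces $x$ with any reports of a common type $(x,y)$.

\medskip\noindent\textbf{Step 2. Finding the dictator:}\\
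Let $C$ be a minimal winning coalition, and suppose that $|C|\ge2$. Split $C$ into nonempty sets $C_1$ and $C_2$, and let $C_3=N\setminus C$. None of the three sets is winning, so the union of any two is winning. Take distinct $x,y,z\in X$, and let $C_1$, $C_2$, and $C_3$ report types $(x,z)$, $(y,x)$, and $(z,y)$, respectively. The outcome is in $\{x,y,z\}$.

If it is $x$, let $C_2$ switch to type $(z,y)$. The outcome remains $x$ because $f$ is locked, yet $C_2\cup C_3$ now forces $z$. This is a contradiction. The outcomes $y$ and $z$ are excluded in the same way, by letting $C_3$ switch to type $(x,z)$ or $C_1$ switch to type $(y,x)$, respectively.

Thus $C=\{i\}$ for some $i$. Every preference of $i$ has some type, so by Step 1 her top is always elected.
\end{proof}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}\hline
Class of rules & Best guarantee & Source\\\hline
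Strategy-proof & at most $\frac1{2(m-1)}$ & Proposition~\ref{prop:sp}\\\hline
WCSP, anonymous, $d$-neutral & $\frac1m$ & Corollary~\ref{cor:sym}\\\hline
WCSP & between $\frac{m+2}{8m}$ and $\frac{m+2}{4m}$ & Theorems~\ref{thm:main} and~\ref{thm:halving}\\\hline
Impartial & $\frac{m+2}{4m}$ & Theorems~\ref{thm:main} and~\ref{thm:exact}\\\hline
NOM & $\frac12$ & Borda rule\\\hline
\end{tabular}
\caption{Guarantees as $n\to\infty$, with $m\ge3$ and $d\ge m$ fixed}
\label{table}
\end{table}

\section{Conclusion}
We asked what WCSP costs when the designer may use any voting rule. With at least $10m$ agents, no rule can combine it with Condorcet consistency, or even with never electing the unique Borda loser. Yet WCSP, unlike strategy-proofness, is compatible with a guarantee that stays above $1/8$ however many alternatives there are. In large electorates, an anonymous rule can achieve this only by giving up neutrality. Table~\ref{table} collects the bounds.

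Two questions remain open. We have not determined the best guarantee of a WCSP rule exactly, since our bounds differ by a factor of two. Nor have we located the number of agents, between $m-1$ and $10m$, at which electing the unique Borda loser becomes unavoidable.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:cond}}\label{app:cond}
\textbf{Case 1. $3\le n\le m-2$:}\\
Elect the Condorcet winner if there is one. Otherwise, among the alternatives that nobody ranks last, elect one with the highest Borda score. There are at least two such alternatives, and a Condorcet winner has a Borda score above the mean. So a unique Borda loser is never elected.

If the outcome is last for agent $i$, then it is the Condorcet winner, and it remains so whatever $i$ reports. Hence the rule is locked. Any alternative wins when the other $n-1\ge2$ agents rank it first. By Lemma~\ref{lem:lock}, the rule is WCSP.

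\medskip\noindent\textbf{Case 2. $n\ge10m$:}\\
Let $f$ be WCSP, and identify $X$ with the integers modulo $m$. Use the groups and balanced lists of Step 1 in the proof of Theorem~\ref{thm:main}, where now $h\ge10$. Let each $N_v$ report $Q(v,\{v+1\})$, and let $w$ be the outcome. Let the members of $N_w$ move $y=w+1$ to the top. Since $f$ is locked, the outcome is still $w$.

We claim that $y$ is now the Condorcet winner. Take any $u\ne y$. Every group other than $N_w$ and $N_y$ has $y$ in its upper part, so at least half of its members prefer $y$ to $u$. Two groups prefer $y$ to $u$ unanimously: $N_w$ and $N_u$ if $u\ne w$, and $N_w$ and $N_{w-1}$ if $u=w$. The margin of $y$ over $u$ is therefore at least $2h-(h+2)-1>0$. Thus $f$ is not Condorcet consistent. \hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
The rule eliminates one alternative at a time, and derandomizes a uniformly random order of elimination by the method of conditional expectations. Let
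\[
\gamma_k=\frac{(k-1)(k+2)}{4k},\qquad\text{so that}\qquad \gamma_1=0\quad\text{and}\quad\gamma_k=\frac12+\frac{k-1}{k}\,\gamma_{k-1}\ \text{ for }k\ge2.
\]
Fix $P$. For nonempty $Y\subseteq X$, let $\bar b_i(Y)$ be the mean of $b(P_i,x)$ over $x\in Y$. For $k=|Y|$, and for $v\in Y$ when $k\ge2$, define
\begin{align*}
\Phi(Y)&=\sum_{i:\,t_m(P_i)\notin Y}\bar b_i(Y)+\gamma_k\,\ell(P,Y),\\
\Psi(Y,v)&=\sum_{i:\,t_m(P_i)\notin Y}\bar b_i(Y\setminus\{v\})+\frac k2\,\ell(P,\{v\})+\gamma_{k-1}\,\ell(P,Y\setminus\{v\}).
\end{align*}
Start from $Y=X$. While $|Y|\ge2$, delete the $\succ$-first $v\in Y$ that maximizes $\Psi(Y,v)$. Let $f(P)=w$ be the last remaining alternative.

This rule is anonymous. As long as an agent's last alternative is in $Y$, the values $\Psi(Y,v)$ depend on her report only through that alternative. Since $w$ is never deleted, an agent who ranks $w$ last cannot affect any deletion by reordering the other alternatives. Hence $f$ is impartial.

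An agent who ranks $v$ last gives the $k-1$ alternatives of $Y\setminus\{v\}$ distinct positive numbers of Borda points, so $\bar b_i(Y\setminus\{v\})\ge k/2$. Therefore $\Phi(Y\setminus\{v\})\ge\Psi(Y,v)$. By the recursion for $\gamma_k$, the mean of $\Psi(Y,v)$ over $v\in Y$ equals $\Phi(Y)$. So $\Phi$ never decreases during the process, and
\[
B(P,w)=\Phi(\{w\})\ge\Phi(X)=n\gamma_m.
\]
Thus $\beta(P,w)\ge\frac{m+2}{4m}$. The second claim follows from Theorem~\ref{thm:main}. \hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:sym}}\label{app:sym}
By Lemma~\ref{lem:lock}, $f$ is locked. By anonymity, we may treat profiles as multisets of preferences, and we write $+$ for their union. Fix $a$, and write $X\setminus\{a\}=\{y_1,\ldots,y_{m-1}\}$. Let $M=(m-1)!$, $K=\lfloor n/M\rfloor$, and $c=d+1$, so that $D=(c+1)m^2M$.

A \emph{$v$-batch} consists of $M$ preferences that rank $v$ last, and is of one of three kinds.
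\begin{itemize}
\item A \emph{full} batch contains each such preference once.
\item A \emph{low} batch contains $m-1$ copies of each such preference that ranks $a$ next to last.
\item A \emph{high} batch contains $m-1$ copies of each such preference that ranks $a$ first.
\end{itemize}
An $a$-batch is always full. Fix a multiset $E$ of $n-KM<M$ preferences that rank $a$ last. A profile is \emph{regular} if it consists of $E$ and $K$ batches. We write $k_v$ for its number of $v$-batches.

\medskip\noindent\textbf{Step 1. Excluding winners:}\\
Consider a regular profile with $k_w\ge k_v+c$. We claim that $w$ is not elected, provided that either $a\notin\{v,w\}$ or all batches are full.

Suppose that $w$ is elected. Let $\tau$ be the transposition of $v$ and $w$. Let $V$ be the union of the $v$-batches, and let $G$ be the union of the $x$-batches with $x\notin\{v,w\}$. By the proviso, $\tau G=G$. Hence
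\[
H=G+V+\tau V+E+\tau E
\]
satisfies $\tau H=H$. Moreover, $n-|H|=(k_w-k_v)M-|E|\ge d$. Every profile that contains $H$ arises from the given profile by changing only reports in $w$-batches. Since $f$ is locked,
\begin{equation}\label{eq:H}
f\text{ elects }w\text{ at every profile that contains }H.
\end{equation}
In particular, $f(H+U)=w$, where $U$ consists of $n-|H|$ preferences that rank $w$ last. By $d$-neutrality, $f(P')=v$ for some $P'$ obtained from $H+\tau U$ by changing at most $d$ reports. Let $Z$ be the multiset of the new reports. All preferences in $\tau U$ rank $v$ last, so the reports in $P'$ that do not rank $v$ last form a sub-multiset of $H+Z$. Since $|H+Z|\le n$, we can reach a profile that contains $H+Z$ from $P'$ by changing only reports that rank $v$ last. There $f$ elects $v$, which contradicts \eqref{eq:H}.

\medskip\noindent\textbf{Step 2. Changing the position of $a$:}\\
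Let $k\ge0$ be an integer with $K\ge(m-1)(k+mc)$. Call a regular profile a \emph{staircase} if $k_{y_j}=k+jc$ for each $j$, and \emph{flat} if $k_{y_j}=k+mc$ for each $j$. In both cases the remaining batches are $a$-batches. We claim that if $a$ is elected at some staircase, then it is elected at every flat profile.

We transform the staircase into a given flat profile in rounds $j=1,\ldots,m-1$, keeping $a$ elected. At the start of round $j$, alternative $y_j$ has $k+jc$ batches, and every other alternative in $X\setminus\{a\}$ has at least $c$ more.

First, replace the $y_j$-batches with $k+jc$ of the $y_j$-batches of the flat profile. By Step 1, the new outcome is $a$ or $y_j$. If it were $y_j$, then undoing the replacement would leave $y_j$ elected, because $f$ is locked. So the outcome is $a$.

Second, replace $(m-j)c$ of the $a$-batches with the remaining $y_j$-batches of the flat profile. There are enough $a$-batches because $K\ge(m-1)(k+mc)$. Since $f$ is locked, the outcome is still $a$. After round $m-1$, we have reached the flat profile.

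\medskip\noindent\textbf{Step 3. Proving part 1:}\\
Let $k=\lceil K/m\rceil$. Then $kM\le n/m+M$, so
\[
n-(m-1)(k+mc)M\ge\frac nm-(m-1)(1+mc)M\ge\frac nm-D\ge0.
\]
Hence Step 2 applies, and at least $n/m-D$ agents rank $a$ last at a flat profile. At the staircase with only full batches, $k_a\le K-(m-1)k\le k$, while $k_{y_j}\ge k+c$ for each $j$. By Step 1, $a$ is elected there. By Step 2, $a$ is elected at the flat profile whose $y_j$-batches are all low. At that profile, every agent ranks $a$ last or next to last.

\medskip\noindent\textbf{Step 4. Proving part 2:}\\
Let $k=\lfloor K/m\rfloor-(m+1)c$. Since $\lfloor K/m\rfloor=\lfloor n/m!\rfloor\ge(c+1)m^2$, we have $k\ge0$. Also,
\[
K-(m-1)(k+mc)\ge m\bigl(k+(m+1)c\bigr)-(m-1)(k+mc)=k+2mc.
\]
Hence Step 2 applies, and $k_a\ge k_{y_1}+c$ at a flat profile. By Step 1, $a$ is not elected at the flat profile with only full batches. By Step 2, it is not elected at any staircase. At the staircase whose $y_j$-batches are all high, the number of agents who rank $a$ first is at least
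\[
(m-1)kM\ge(m-1)\left(\frac nm-M-(m+1)cM\right)\ge n-\frac nm-D.
\]
This completes the proof. \hfill$\qed$

\end{document}
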